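# Functions with Inexact Oracle on a Convex Set: the Distance to the Smooth Strongly Convex Class

Claude

*Autonomous unpublished manuscript*

**Abstract**

Devolder, Glineur and Nesterov observed that a function lying within $\delta$ of an $L$-smooth, $\mu$-strongly convex function has a $(\delta,L,\mu)$-oracle. We study how far this observation can be reversed. On the whole Euclidean space, a standard envelope argument reverses it with error $2\delta$. In the presence of constraints, the error can be much larger.

Consider convex bodies of dimension at most $n$, diameter at most $D$, and ratio of diameter to width at most $a$. Assume that $\Gamma=(L-\mu)D^2/\delta\ge1$, and put
$$\Psi=\min\{a^2,\ n^{1/3}\Gamma^{2/3},\ \Gamma^{3/4}\}.$$
For $n\ge4$, we construct such a body and a function with a $(\delta,L,\mu)$-oracle on it whose uniform distance to the $L$-smooth, $\mu$-strongly convex functions is $\Omega(\delta\Psi)$. Allowing the smoothness constant $\mu+\lambda(L-\mu)$ weakens this bound only by a fixed power of $\lambda$. Conversely, for $\lambda=4+2\ln\Gamma$, the distance is always $O(\lambda\delta\Psi)$.

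With this logarithmic enlargement of the smoothness constant, the worst distance over all bodies of diameter $D$ is therefore known up to logarithmic factors. It scales as $\delta^{1/3}$ in each fixed dimension $n\ge4$, and as $\delta^{1/4}$ when the dimension is unrestricted.

## 1 The distance to the smooth class

Let $E$ be a finite-dimensional Euclidean space with norm $\|\cdot\|$. The feasible set $Q$ is either $E$ or a convex body, that is, a compact convex set with nonempty interior. We write $S_{\mu,L}(Q)$ for the class of $\mu$-strongly convex functions on $Q$ with $L$-Lipschitz gradient. At boundary points, the gradient is defined by continuity. Throughout, $\delta>0$ and $0\le\mu<L$.

### 1.1 Motivation and definition

Following [5], a convex function $f$ has a $(\delta,L,\mu)$-oracle on $Q$ if each $y\in Q$ is assigned a pair $(f_y,g_y)\in\mathbb R\times E$ with
$$\frac\mu2\|x-y\|^2\le f(x)-f_y-\langle g_y,x-y\rangle\le\frac L2\|x-y\|^2+\delta\qquad\forall x\in Q.\tag{1.1}$$
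The case $\mu=0$ is the $(\delta,L)$-oracle of [4]. With such an oracle, the error bound of the gradient method tends to $\delta$, whatever the set $Q$ [4, 5].

A basic source of these oracles is given in [5, Section 2.2]. If $\bar f\in S_{\mu,L}(Q)$ and $0\le f-\bar f\le\delta$, then the values and gradients of $\bar f$ satisfy (1.1). We ask whether all functions with an inexact oracle are of this kind, up to constant factors.

**Definition 1** For a function $f$ on $Q$ and a class $\mathcal S$, let
$$\operatorname{dist}_Q(f,\mathcal S)=\inf_{\bar f\in\mathcal S}\Big[\sup_Q(f-\bar f)-\inf_Q(f-\bar f)\Big].$$

Our classes are invariant under addition of constants. Hence this is also the infimum of all $\epsilon$ for which some $\bar f\in\mathcal S$ satisfies $0\le f-\bar f\le\epsilon$ on $Q$.

This is a stability question of the type studied for convexity by Hyers and Ulam [7]. On the whole space, it is answered by known regularization and extension techniques, such as Lasry–Lions regularization and Ilmanen's insertion lemma [9, 3], or the convex envelope formula of Azagra, Le Gruyer and Mudarra [1]. Interpolation of finite data is characterized in [12] for smooth strongly convex functions, and up to a universal constant in [13] for inexactly smooth convex functions.

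Drori [6] showed that constraints change the picture even when $\delta=0$: a smooth convex function on an open convex set need not extend to $E$ with the same constant. Our lower bounds concern a different obstruction, since the approximation only has to be defined on $Q$. We are not aware of earlier estimates of the worst distance in this setting.

### 1.2 Properties

The strong convexity can be split off. Put $f_0=f-\frac\mu2\|\cdot\|^2$. By (1.1), the affine functions
$$\ell_y(x)=f_y+\langle g_y,x-y\rangle+\frac\mu2\|x-y\|^2-\frac\mu2\|x\|^2$$
satisfy
$$\ell_y(x)\le f_0(x)\le\ell_y(x)+\frac{L-\mu}2\|x-y\|^2+\delta\qquad\forall x,y\in Q.\tag{1.2}$$
Likewise, $\bar f\in S_{\mu,L}(Q)$ if and only if $\bar f-\frac\mu2\|\cdot\|^2\in S_{0,L-\mu}(Q)$.

We need two known facts, whose short proofs we include. The first is the envelope argument used in [1].

**Lemma 1** Let $W:E\to[0,\infty)$ satisfy $W(th)=t^2W(h)$ for all real $t$. Let the functions $\varphi_i:E\to\mathbb R$ have a common affine minorant and satisfy
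$$\varphi_i(x+h)+\varphi_i(x-h)\le2\varphi_i(x)+2W(h)\qquad\forall x,h\in E.\tag{1.3}$$
Then the convex envelope $\varphi$ of $\inf_i\varphi_i$ is differentiable, and
$$0\le\varphi(x+h)-\varphi(x)-\langle\nabla\varphi(x),h\rangle\le W(h).$$
In particular, $\varphi\in S_{0,L}(E)$ when $W=\frac L2\|\cdot\|^2$.

*Proof.* The value $\varphi(x)$ is finite. It is the infimum of $\sum_jt_j\varphi_{i_j}(x_j)$ over all indices $i_j$ and convex combinations $x=\sum_jt_jx_j$. Translating all the $x_j$ by $\pm h$ shows that $\varphi$ satisfies (1.3).

Thus $t\mapsto\varphi(x+th)$ is convex, and it becomes concave when $t^2W(h)$ is subtracted. It is therefore differentiable, and it obeys the stated bounds. A convex function that is differentiable along every line is differentiable. The last claim follows from [10, Theorem 2.1.5]. □

The second fact is cocoercivity on a convex set (see [11]).

**Lemma 2** If $\psi\in S_{0,L}(Q)$, then for all $x,y\in Q$,
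$$\|\nabla\psi(x)-\nabla\psi(y)\|^2\le L\langle\nabla\psi(x)-\nabla\psi(y),x-y\rangle.$$

*Proof.* By continuity, we may take $x$ and $y$ in the interior of $Q$. By mollification, we may take $\psi$ twice continuously differentiable near $[x,y]$. Then $\nabla\psi(x)-\nabla\psi(y)=M(x-y)$, where the averaged Hessian satisfies $0\preceq M\preceq LI$. Hence $M^2\preceq LM$. □

### 1.3 Results and paper structure

The *width* of a body is the smallest distance between two parallel hyperplanes enclosing it. Its *aspect ratio* is its diameter divided by its width. Given upper bounds $n$, $D$ and $a\ge1$ on the dimension, the diameter and the aspect ratio, we set
$$\Gamma=\frac{(L-\mu)D^2}{\delta},\qquad\Psi=\min\{a^2,\ n^{1/3}\Gamma^{2/3},\ \Gamma^{3/4}\}.\tag{1.4}$$
The values $a=\infty$ and $n=\infty$ mean that no restriction is imposed. We assume $\Gamma\ge1$. Otherwise, (1.2) already places $f_0$ within $\frac32\delta$ of an affine function.

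Section 2 treats two elementary cases, the whole space and a thin rectangle. Section 3 estimates how the oracle inequalities deteriorate outside $Q$. In Section 4, this estimate yields an approximation in $S_{\mu,\mu+\lambda(L-\mu)}(E)$ with error $O(\lambda\delta\Psi)$, where $\lambda=4+2\ln\Gamma$ (Theorem 1).

Section 5 contains the main construction. For $n\ge4$ and every $\lambda\ge1$, it gives the lower bound $\Omega(\lambda^{-14}\delta\Psi)$ (Theorem 2). All three terms of $\Psi$ are thus sharp, up to powers of $\lambda$. We do not try to optimize these powers or the absolute constants.

## 2 Two examples

### 2.1 The whole space

Let $Q=E$. By (1.2), each function
$$\varphi_y=\ell_y+\frac{L-\mu}2\|\cdot-y\|^2+\delta$$
lies above every $\ell_x$. Lemma 1 gives $\varphi\in S_{0,L-\mu}(E)$ with $\ell_x(x)\le\varphi(x)\le\ell_x(x)+\delta$ for all $x$. The value $f_0(x)$ lies in the same interval. Therefore
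$$\operatorname{dist}_E(f,S_{\mu,L}(E))\le2\delta.$$

### 2.2 A thin rectangle

Let $Q=[0,D/2]\times[0,\eta]$ with $0<\eta\le D/2$. Put $r=\sqrt{2\delta/(L-\mu)}$ and
$$f(x)=\frac{L-\mu}4\Big(x_1+\frac{rx_2}{\eta}\Big)^2+\frac\mu2\|x\|^2.$$
For $|h_2|\le\eta$, we have $(h_1+rh_2/\eta)^2\le2h_1^2+2r^2$. Hence the exact values and gradients of $f$ satisfy (1.1).

The alternating sum of $f$ over the four corners of $Q$ equals $\frac{\sqrt2}4\delta\sqrt\Gamma$. For a function with $L'$-Lipschitz gradient, this sum is at most $L'\eta D/2$ in absolute value. Given any finite $L'$, a sufficiently small $\eta$ therefore gives
$$\operatorname{dist}_Q(f,S_{0,L'}(Q))\ge\tfrac16\,\delta\sqrt\Gamma.\tag{2.1}$$

So no enlargement of $L$ restores an $O(\delta)$ bound that is uniform over all bodies. We will see that the square root in (2.1) is not the worst case.

## 3 Behavior of the oracle outside the feasible set

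In this section and the next, $Q$ is a convex body. We rescale the variable and the function values so that $\delta=L-\mu=1$, and translate so that $0\in Q$. Let $R$ be the diameter of $Q$ in these units, so that $R\le\sqrt\Gamma$. We assume $R\ge1$ and put
$$\Lambda=1+\ln R,\qquad K=Q-Q.$$
The norm with unit ball $K$ is denoted by $\|\cdot\|_K$. From (1.2),
$$\ell_z(q)-\ell_{z'}(q)\le\tfrac12\|q-z'\|^2+1\qquad\forall q,z,z'\in Q.\tag{3.1}$$

The argument of Section 2.1 needs such an inequality at every point of $E$. We obtain a substitute by extrapolation. Let $z,z',q\in Q$, $w\in E$ and $\sigma\in(0,1]$, and suppose that $q'=q+\sigma(w-q)$ belongs to $Q$. The affine function $e=\ell_z-\ell_{z'}$ satisfies $\sigma e(w)=e(q')-(1-\sigma)e(q)$. Two applications of (3.1) give
$$\ell_z(w)-\ell_{z'}(w)\le\frac1\sigma\Big(\tfrac12\|q-z\|^2+\tfrac12\|q'-z'\|^2+2\Big).\tag{3.2}$$

We add these inequalities along a chain of points. Chains along a segment are used for exact oracles in [6]. Here every step has a cost, and the chain must leave the segment to make room for the extrapolation.

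Fix an integer $d\in[1,R]$, and let
$$\theta=d/R,\qquad Q_\theta=(1-\theta)Q.$$
Note that $Q_\theta+\theta Q=Q$.

**Lemma 3** For all $x,y\in Q_\theta$ and $v\in E$,
$$\ell_x(y+v)-\ell_y(y+v)\le\Lambda\Big(\|v\|^2+72\max\Big\{d^2,\frac{\|v\|_K^2}{\theta^2}\Big\}\Big).\tag{3.3}$$

*Proof.* Put $T=\max\{d,\|v\|_K/\theta\}$ and $w=y+v$. Write $v=\theta T(b'-b)$ with $b,b'\in Q$.

Let $M=\lfloor2T\ln R\rfloor+1$, and let $j_1,\dots,j_I$ be the sequence
$$1,2,\dots,d-1,\ \underbrace{d,\dots,d}_{M\text{ times}},\ d-1,\dots,2,1.$$
Set $j_{I+1}=0$, and define
$$\sigma_i=\frac{j_i}{2dT},\qquad x_1=x,\qquad x_{i+1}=x_i+\sigma_i(y-x_i),\qquad q_i=x_i+\frac{j_i}Rb.$$
Then $\sigma_i\le\frac12$, $x_i\in Q_\theta$ and $q_i\in Q$. Since $\sigma_i\theta T=j_i/(2R)$, we have
$$q_i':=q_i+\sigma_i(w-q_i)=x_{i+1}+\frac{j_i}R\Big[\big(\tfrac12-\sigma_i\big)b+\tfrac12b'\Big].$$
The bracket is a convex combination of $b$, $b'$ and $0$, so $q_i'\in Q$. Moreover,
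$$q_i'-q_{i+1}=\sigma_iv+(j_i-j_{i+1}-\sigma_ij_i)\frac bR.$$
As $\|b\|\le R$ and $\sigma_ij_i\le\frac12$, this vector has norm at most $\sigma_i\|v\|+\frac32$.

Now take $z_1=x$, $z_{I+1}=y$, and $z_i=q_i$ for the other indices. We have $\|q_i-z_i\|\le1$ for all $i$. For $i=1$ this holds because $j_1=1$. For $i=I+1$ it follows from
$$\|x_{I+1}-y\|\le Re^{-M/(2T)}\le1.$$
Inequality (3.2) therefore yields
$$\ell_{z_i}(w)-\ell_{z_{i+1}}(w)\le\frac1{\sigma_i}\Big(\tfrac52+\tfrac12\big(\sigma_i\|v\|+\tfrac52\big)^2\Big)\le\sigma_i\|v\|^2+\frac9{\sigma_i}.$$
It remains to sum over $i\le I$, using
$$\sum_i\sigma_i=\frac{d-1+M}{2T}\le\Lambda,\qquad\sum_i\frac1{\sigma_i}\le4dT(1+\ln d)+2TM\le8\Lambda T^2.\qquad\square$$

## 4 Approximation by a smooth strongly convex function

We keep the notation of Section 3. After subtracting an affine function from $f_0$ and from every $\ell_x$, we may assume that $\ell_0=0$. From now on, $g_x$ denotes the slope of $\ell_x$. By (3.1),
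$$\ell_x(0)\ge-2R^2\qquad\forall x\in Q.\tag{4.1}$$

### 4.1 Correction of the slopes

The term $\|v\|_K$ in (3.3) allows $g_x$ to vary quickly in directions where $Q$ is thin. A change of slope in those directions, however, has little effect on $Q$. The next lemma states what is needed from such a change.

**Lemma 4** Suppose that vectors $p_x$, $x\in Q_\theta$, and a number $\rho\ge0$ satisfy
$$\ell_x(y)-\ell_y(y)+\frac{\|p_x-p_y\|^2}{8\Lambda}\le72\Lambda d^2\qquad\forall x,y\in Q_\theta,\tag{4.2}$$
$$\langle g_x-p_x,v\rangle\le\rho\qquad\forall x\in Q_\theta,\ v\in K.\tag{4.3}$$
Then $\operatorname{dist}_Q(f_0,S_{0,4\Lambda}(E))\le3\rho+76\Lambda d^2$.

*Proof.* Let $\tilde\ell_x(w)=\ell_x(x)+\langle p_x,w-x\rangle$. By (4.3), $|\tilde\ell_x-\ell_x|\le\rho$ on $Q$. For $y\in Q_\theta$, define
$$\varphi_y(w)=\tilde\ell_y(w)+2\Lambda\|w-y\|^2+\rho+72\Lambda d^2.$$
For every $w\in E$, inequality (4.2) gives
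$$\tilde\ell_x(w)-\tilde\ell_y(w)-2\Lambda\|w-y\|^2\le\tilde\ell_x(y)-\ell_y(y)+\frac{\|p_x-p_y\|^2}{8\Lambda}\le\rho+72\Lambda d^2.$$
Thus $\tilde\ell_x\le\varphi_y$ on $E$. Lemma 1 provides $\varphi\in S_{0,4\Lambda}(E)$ with $\tilde\ell_y\le\varphi\le\varphi_y$ for all $y\in Q_\theta$.

Given $q\in Q$, take $y=(1-\theta)q$. Then $\|q-y\|\le d$, and (1.2) implies
$$-\rho-\tfrac12d^2-1\le\varphi(q)-f_0(q)\le2\rho+74\Lambda d^2.\qquad\square$$

### 4.2 Three choices of the correction

Each term of $\Psi$ comes from a different choice of $d$ and $p_x$. Write $\Delta=\operatorname{dist}_Q(f_0,S_{0,4\Lambda}(E))$.

**1. Arbitrary bodies: projection.** Take $d=\lfloor R^{3/4}\rfloor$ and $t=\Lambda\theta d$. Let $p_x$ be the Euclidean projection of $g_x$ onto $tK$. Then
$$\langle g_x-g_y,p_x-p_y\rangle\ge\|p_x-p_y\|^2.$$
The vector $v=(p_x-p_y)/(2\Lambda)$ belongs to $\theta dK$. Substituting it in (3.3) proves (4.2).

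Next, apply (3.3) with $y=0$ and $v=p_x/\Lambda\in\theta dK$. Together with (4.1), this gives
$$\langle g_x-p_x,p_x\rangle\le2\Lambda R^2+72\Lambda^2d^2.$$
For $v\in K$, the optimality condition for the projection reads $t\langle g_x-p_x,v\rangle\le\langle g_x-p_x,p_x\rangle$. Hence (4.3) holds with $\rho=2R^3/d^2+72\Lambda R$, and
$$\Delta=O(\Lambda R^{3/2}).\tag{4.4}$$

**2. Bounded dimension: a linear map.** Suppose that $n\le\sqrt R$, and take $d=\lfloor n^{1/6}R^{2/3}\rfloor\in[1,R]$. Since $K$ is symmetric, John's theorem [8] gives a Euclidean norm $\|\cdot\|_J$ with
$$\|v\|_K\le\|v\|_J\le\sqrt n\,\|v\|_K.$$
Define the positive definite operator $A$ by $\langle Av,v\rangle=72\|v\|_J^2/\theta^2$, and put $p_x=(I+A)^{-1}g_x$.

The right-hand side of (3.3) is at most $\Lambda\langle(I+A)v,v\rangle+72\Lambda d^2$. With $v=(p_x-p_y)/(2\Lambda)$, we obtain
$$\ell_x(y)-\ell_y(y)+\frac1{4\Lambda}\langle(I+A)(p_x-p_y),p_x-p_y\rangle\le72\Lambda d^2,$$
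which implies (4.2). Taking $y=0$ and using (4.1), we also get $\langle Ap_x,p_x\rangle\le296\Lambda^2R^2$.

Now $g_x-p_x=Ap_x$, and $\langle Av,v\rangle\le72n/\theta^2$ on $K$. By the Cauchy–Schwarz inequality, (4.3) holds with $\rho=146\Lambda\sqrt nR^2/d$. Therefore
$$\Delta=O(\Lambda n^{1/3}R^{4/3}).\tag{4.5}$$
For $n>\sqrt R$, this bound follows from (4.4).

**3. Bounded aspect ratio: no correction.** Suppose that $10a\le R$. Take $d=\lceil9a\rceil$, $p_x=g_x$ and $\rho=0$. The width of $Q$ is at least $R/a$, so $K$ contains the centered ball of that radius. It follows that $\|v\|_K/\theta\le\|v\|/9$.

The right-hand side of (3.3) is thus at most $2\Lambda\|v\|^2+72\Lambda d^2$. The choice $v=(g_x-g_y)/(4\Lambda)$ proves (4.2), and
$$\Delta=O(\Lambda a^2).\tag{4.6}$$
For $10a>R$, this bound again follows from (4.4).

The three bounds and the constant $4\Lambda$ increase with $R$, and $R\le\sqrt\Gamma$. In the excluded case $R<1$, an affine function approximates $f_0$ within $\frac32$. Returning to the original units and adding back $\frac\mu2\|\cdot\|^2$, we have proved the following result.

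**Theorem 1** Let $Q\subset E$ be a convex body with dimension at most $n$, diameter at most $D$ and aspect ratio at most $a$. Assume $\Gamma\ge1$, and put $\lambda=4+2\ln\Gamma$. Every function $f$ with a $(\delta,L,\mu)$-oracle on $Q$ satisfies
$$\operatorname{dist}_Q\big(f,\ S_{\mu,\,\mu+\lambda(L-\mu)}(E)\big)\le C\lambda\,\delta\,\Psi,$$
where $C$ is an absolute constant.

## 5 Lower bound on the distance

We place a grid along the edge of a narrow wedge. Between neighboring grid points the function is almost affine, although one coordinate of its slope across the wedge changes by $1$. The oracle tolerates this, because the wedge is very thin near its edge. A smooth convex function cannot behave in this way, by Lemma 2. Its slope across the wedge must be wrong, and this error becomes visible where the wedge is thicker.

### 5.1 The example

Fix a real number $k\ge16$ and positive integers $m,N$ with $m\sqrt N\ge2k^2$. Put
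$$H=\frac{2m\sqrt N}{k^2}\ge4,\qquad\omega=\frac4{k^4m^2N^{3/2}},\qquad\beta=1-\frac2{k^2}.$$
We write points as $q=(u,v,\tau,s)\in\mathbb R^N\times\mathbb R\times\mathbb R\times\mathbb R^N$, and increments as $h=(h_u,h_v,h_\tau,h_s)$. The feasible set is the polytope
$$Q=\big\{q:\ u\in[-1,km+1]^N,\ v\in[-1,k+1],\ 0\le\tau\le H,\ \|s\|_\infty\le\omega\tau\big\}.$$
It contains a ball of radius $\omega H/4$, centered at a point with $\tau=H/2$ and $s=0$. Summing the squared ranges of the coordinates bounds its diameter. We get
$$\operatorname{diam}(Q)^2\le3k^2m^2N,\qquad\operatorname{width}(Q)\ge\frac{\omega H}2=\frac4{k^6mN}.\tag{5.1}$$

For $z\in Z=\{0,\dots,m\}^N$, let $e(z)\in\{0,1\}$ be the parity of $\sum_iz_i$. Define
$$q_z=(kz,\ ke(z),\ 0,\ 0),$$
$$\ell_z(q)=\Big\langle z,\frac uk+s\Big\rangle-\frac12\|z\|^2-\beta e(z)\Big(\frac vk-\frac12\Big).$$
The slope of $\ell_z$ is $g_z=(z/k,\,-\beta e(z)/k,\,0,\,z)$. Call $z$ and $z'$ *neighbors* if $\|z-z'\|=1$. We also introduce the convex functions
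$$U_z(q_z+h)=\ell_z(q_z+h)+\|h\|^2+k^2\|h_s\|_4^2,$$
$$F(q)=\frac12\Big\|\frac uk+s\Big\|^2+\frac{v^2}{k^2}+\frac{\tau^2}2+1.$$
Let $\varphi$ be the convex envelope of $\min\{F,\min_{z\in Z}U_z\}$, taken on the whole space.

**Lemma 5** We have $\ell_z\le\varphi\le U_z$ for all $z\in Z$. Moreover, $\varphi=F$ wherever $\tau\ge4$.

*Proof.* We first show that $\ell_{z'}\le U_z$. A direct computation gives
$$b(z,z'):=\ell_z(q_z)-\ell_{z'}(q_z)=\tfrac12\|z-z'\|^2-\tfrac\beta2|e(z)-e(z')|.$$
We must check that, for all $h$,
$$\langle g_{z'}-g_z,h\rangle-\|h\|^2-k^2\|h_s\|_4^2\le b(z,z').\tag{5.2}$$

- Suppose that $z$ and $z'$ are neighbors, so that $b(z,z')=k^{-2}$. The components $h_u$ and $h_v$ contribute at most $\frac1{2k^2}$ in total to the left-hand side. The component $h_s$ contributes at most $\|h_s\|_4-k^2\|h_s\|_4^2\le\frac1{4k^2}$. This proves (5.2).
- Otherwise, either the parities agree or $\|z-z'\|^2\ge3$. In both cases, $b(z,z')\ge\frac13\|z-z'\|^2$. The left-hand side is at most $\frac14\|g_{z'}-g_z\|^2\le\frac14(1+2k^{-2})\|z-z'\|^2$, and (5.2) follows.

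Next, we have
$$F(q)-\ell_z(q)=\frac12\Big\|\frac uk+s-z\Big\|^2+\frac{\tau^2}2+\Big[\frac{v^2}{k^2}+1+\beta e(z)\Big(\frac vk-\frac12\Big)\Big].$$
The bracket is positive, so $\ell_z\le F$. This proves the first claim.

At $q=q_z+h$, the bracket is at most $\frac52+3|h_v|/k+h_v^2/k^2\le4+h_v^2$. The first term is at most $\|h_u\|^2+\|h_s\|^2$. Since $h_\tau=\tau$, we obtain
$$U_z(q)\ge F(q)+\tfrac12\tau^2-4.$$
Let $P$ be the tangent plane of $F$ at a point with $\tau=\bar\tau\ge4$. For every $q$,
$$P(q)\le F(q)-\tfrac12(\tau-\bar\tau)^2\le U_z(q)+4-\tfrac14\bar\tau^2\le U_z(q).$$
Thus $P\le\varphi\le F$, which proves the second claim. □

**Lemma 6** The values and gradients of $\varphi$ form a $(\delta_0,4,0)$-oracle on $Q$, where
$$\delta_0=288k^4\omega^2=\frac{4608}{k^4m^4N^3}.$$

*Proof.* We use the inequality
$$\|x+y\|_4^2+\|x-y\|_4^2\le2\|x\|_4^2+6\|y\|_4^2,$$
which expresses the 2-uniform smoothness of $\ell_4$ (see [2]). It shows that $F$ and all the $U_z$ satisfy (1.3) with $W(h)=\|h\|^2+3k^2\|h_s\|_4^2$. By Lemma 1, $\varphi$ is differentiable and
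$$0\le B(q,h):=\varphi(q+h)-\varphi(q)-\langle\nabla\varphi(q),h\rangle\le W(h).$$

Let $q$ and $q+h$ belong to $Q$. If $\tau\ge4$ at $q$, then $F$ touches $\varphi$ from above at $q$, and so $B(q,h)\le\|h\|^2$.

If $\tau<4$, the definition of $Q$ gives $\|h_s\|_\infty\le\omega(8+\|h\|)$. Using $\|h_s\|_4^2\le\|h_s\|\,\|h_s\|_\infty$ and $3k^2\omega\le\frac12$, we find
$$B(q,h)\le\tfrac32\|h\|^2+24k^2\omega\|h\|\le2\|h\|^2+288k^4\omega^2.\qquad\square$$

### 5.2 Distance to the smooth class

**Lemma 7** Let $0\le\nu\le k^{-4}$ and $\varphi_\nu=\varphi+\frac\nu2\|\cdot\|^2$. Then
$$\operatorname{dist}_Q\big(\varphi_\nu,\ S_{0,\,k^2/64}(Q)\big)\ge k^{-6}.$$

*Proof.* Suppose that $\psi\in S_{0,k^2/64}(Q)$ and that $\varphi_\nu-\psi$ varies by at most $k^{-6}$ on $Q$. Let $p(z)\in\mathbb R^N$ be the $s$-component of $\nabla\psi(q_z)$.

*Step 1: $p$ varies slowly on the grid.* Let $z,z'$ be neighbors. Then $\xi=(q_{z'}-q_z)/(\sqrt2k)$ is a unit vector with $\xi_s=0$ and $\xi_\tau=0$. For $t=k^{-3}$, the point $q_z-t\xi$ lies in $Q$.

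By Lemma 5, $U_z$ touches $\varphi$ from above at $q_z$. Together with the convexity of $\psi$, this gives
$$\begin{aligned}-t\langle\nabla\psi(q_z),\xi\rangle&\le\psi(q_z-t\xi)-\psi(q_z)\\&\le\varphi_\nu(q_z-t\xi)-\varphi_\nu(q_z)+t^2\\&\le-t\langle g_z+\nu q_z,\xi\rangle+3t^2.\end{aligned}$$
Add the corresponding inequality for $q_{z'}+t\xi$, and multiply by $\sqrt2k/t$. Since $\langle g_{z'}-g_z,q_{z'}-q_z\rangle=1-\beta=2k^{-2}$, we obtain
$$\langle\nabla\psi(q_{z'})-\nabla\psi(q_z),q_{z'}-q_z\rangle\le\frac2{k^2}+2\nu k^2+\frac{6\sqrt2}{k^2}\le\frac{16}{k^2}.$$
Lemma 2 now implies $\|p(z')-p(z)\|\le\frac12$.

*Step 2: $p(z)$ is far from $z$ at some grid point.* Consider a line of $Z$ in direction $i$, and let $c_0,\dots,c_m$ be the successive values of $z_i-p_i(z)$ on it. By Step 1, $c_{j+1}-c_j\ge\frac12$. Hence
$$|c_j|+|c_{m-j}|\ge\tfrac12|m-2j|.$$
The mean of $|m-2j|$ over $j=0,\dots,m$ is at least $m/2$, so the mean of $|c_j|$ is at least $m/8$. Averaging over the lines and summing over $i$, we find $z\in Z$ with
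$$\|z-p(z)\|_1\ge\frac{mN}8.$$

*Step 3: the error is visible at $\tau=H$.* For this $z$, choose $\sigma\in\{-1,1\}^N$ with $\langle z-p(z),\sigma\rangle=\|z-p(z)\|_1$. The points
$$q^\pm=(kz,\ ke(z),\ H,\ \pm\omega H\sigma)$$
belong to $Q$ and have the same norm. By Lemma 5, $\varphi=F$ at both of them. Therefore
$$\varphi_\nu(q^+)-\varphi_\nu(q^-)=2\omega H\langle z,\sigma\rangle.$$
Since $\omega\sqrt N\le1$, the segment $[q^-,q^+]$ lies within distance $\frac32H$ of $q_z$. The Lipschitz continuity of $\nabla\psi$ gives
$$\psi(q^+)-\psi(q^-)\le2\omega H\Big(\langle p(z),\sigma\rangle+\frac{k^2}{64}\cdot\frac{3H}2\sqrt N\Big)=2\omega H\Big(\langle p(z),\sigma\rangle+\frac{3mN}{64}\Big).$$
Between $q^-$ and $q^+$, the function $\varphi_\nu-\psi$ thus varies by at least
$$2\omega H\cdot\frac{5mN}{64}=\frac54k^{-6}.$$
This is a contradiction. □

### 5.3 Choice of the parameters

By (5.1) and Lemma 6, the example has dimension $2N+2$ and satisfies
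$$\frac{4\operatorname{diam}(Q)^2}{\delta_0}\le k^6m^6N^4,\qquad\Big(\frac{\operatorname{diam}(Q)}{\operatorname{width}(Q)}\Big)^2\le k^{14}m^4N^3,\qquad\frac{k^{-6}}{\delta_0}=\frac{m^4N^3}{4608k^2}.\tag{5.3}$$
The choice $N=1$ produces the term $\Gamma^{2/3}$ in dimension four, and the choice $m=1$ produces $\Gamma^{3/4}$. The intermediate choices give the general bound.

**Theorem 2** There is an absolute constant $c>0$ with the following property. Let $n\ge4$, $a\ge1$, $\Gamma\ge1$ and $\lambda\ge1$. There exist a convex body $Q$ with dimension at most $n$, diameter at most $D$ and aspect ratio at most $a$, and a $\mu$-strongly convex function $f$ with a $(\delta,L,\mu)$-oracle on $Q$, such that
$$\operatorname{dist}_Q\big(f,\ S_{\mu',\,\mu'+\lambda(L-\mu)}(Q)\big)\ge c\,\lambda^{-14}\,\delta\,\Psi.$$
This holds for $\mu'=\mu$, and more generally for every $\mu'\in[0,\mu]$ with
$$\mu-\mu'\le2^{-18}\lambda^{-2}(L-\mu).\tag{5.4}$$

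*Proof.* Let $k=16\sqrt\lambda$. We distinguish two cases.

**Case 1: $\Psi\ge2^{12}k^{26}$.** The function $\Phi(G)=\min\{n^{1/3}G^{2/3},G^{3/4}\}$ is continuous and increasing. Define $G$ by $\Phi(G)=k^{-14}\Psi$. Then $G^{1/8}\ge4k^2$. We also have $G\le k^{-6}\Gamma$, because
$$\Phi(k^{-6}\Gamma)\ge k^{-9/2}\Phi(\Gamma)\ge k^{-14}\Psi.$$
Choose
$$N=\min\big\{\lfloor n/2\rfloor-1,\ \lfloor G^{1/4}\rfloor\big\},\qquad m=\big\lfloor(G/N^4)^{1/6}\big\rfloor.$$
Both integers are positive, $2N+2\le n$, and $N\ge\frac15\min\{n,G^{1/4}\}$. Moreover,
$$m\sqrt N\ge\tfrac12G^{1/8}\ge2k^2,\qquad m^6N^4\le G,\qquad\tfrac1{28}\Phi(G)\le m^4N^3\le\Phi(G).$$

Take the example of Section 5.1 with these parameters, and dilate its feasible set by the factor $r$ defined by $r^2=4\delta/(\delta_0(L-\mu))$. Set
$$f(x)=\frac\delta{\delta_0}\,\varphi\Big(\frac xr\Big)+\frac\mu2\|x\|^2.$$
By Lemma 6, $f$ has a $(\delta,L,\mu)$-oracle. By (5.3), the dilated body has diameter at most $D$ and aspect ratio at most $\sqrt\Psi\le a$.

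Subtract $\frac{\mu'}2\|\cdot\|^2$ from $f$ and from a candidate approximation, and undo the scaling. The approximation becomes a convex function with smoothness constant $4\lambda=k^2/64$. The function $f$ becomes $\varphi_\nu$ with $\nu=4(\mu-\mu')/(L-\mu)$, and $\nu\le k^{-4}$ by (5.4). By Lemma 7 and (5.3), the distance is at least
$$\frac{\delta\,m^4N^3}{4608k^2}\ge\frac{\delta\Psi}{28\cdot4608\,k^{16}}=\Omega(\lambda^{-8}\delta\Psi).$$

**Case 2: $\Psi<2^{12}k^{26}$.** Here $\Psi=O(\lambda^{13})$, so a lower bound of order $\delta/\lambda$ suffices. In units where $\delta=L-\mu=1$, take $Q=[-\frac12,\frac12]$ and $f(x)=\frac12|x|+\frac\mu2x^2$. Its values and subgradients satisfy (1.1).

Let $\bar f\in S_{\mu',\mu'+\lambda}(Q)$. The second difference of $f-\bar f$ at $0$, with step $t=1/(2\lambda)$, is at least $t-\lambda t^2=1/(4\lambda)$. Hence $f-\bar f$ varies by at least $1/(8\lambda)$. □

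Theorems 1 and 2 together give the following statement.

**Corollary 1** Let $n\ge4$, $a\ge1$, $\Gamma\ge1$ and $\lambda=4+2\ln\Gamma$. Let $\Delta^*$ be the supremum of $\operatorname{dist}_Q(f,S_{\mu,\mu+\lambda(L-\mu)}(Q))$ over all bodies and functions as in Theorem 1. Then
$$c\lambda^{-14}\,\delta\Psi\le\Delta^*\le C\lambda\,\delta\Psi.$$

Up to powers of $\lambda$, the three regimes are as follows.

| Restriction, besides $\operatorname{diam}(Q)\le D$ | Worst distance $\Delta^*$ |
|---|---|
| aspect ratio at most $a$, where $a\le\Gamma^{3/8}$ | $a^2\delta$ |
| dimension at most $n$, where $4\le n\le\Gamma^{1/4}$ | $(n\delta)^{1/3}\big((L-\mu)D^2\big)^{2/3}$ |
| none | $\delta^{1/4}\big((L-\mu)D^2\big)^{3/4}$ |

**Remark 1** If $\mu=0$ or $L/\mu\ge1+2^{18}\lambda^2$, then (5.4) allows $\mu'=0$. In that case, giving up the strong convexity of the approximation does not remove the lower bound. When (5.4) fails, Theorem 2 makes no claim, but the weaker bound (2.1) remains valid for thin rectangles.

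**Remark 2** On constrained problems, the guarantees of [4, 5] cannot be recovered by replacing $f$ with a uniformly close smooth function. By Theorem 2, ensuring that a function of $S_{\mu,L}(Q)$ lies within $\epsilon$ of $f$, for all bodies of diameter at most $D$, requires
$$\delta=O\Big(\frac{\epsilon^4}{((L-\mu)D^2)^3}\Big).$$
The gradient method reaches accuracy $\epsilon$ already with $\delta=\epsilon/2$.

**Remark 3** Two questions are left open. First, Theorem 2 holds for $\lambda=1$, whereas Theorem 1 needs a logarithmic $\lambda$. We do not know whether the same exponents are attained for constant $\lambda$. Second, in dimensions two and three, (2.1) and Theorem 1 only place the exponent of $\delta$ between $\frac13$ and $\frac12$.
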